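# The Null Distribution of a Heteroskedasticity Robust LM Type Specification Test with o(n/log n) Series Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Korolev (2019) shows that a heteroskedasticity robust Lagrange Multiplier (LM) statistic for semiparametric conditional mean models is asymptotically standard normal. With splines, his theorem requires $k=o(n^{1/3})$ series terms. This paper determines the null distribution of the same statistic for $k=o(n/\log n)$. The design is general, the errors may be skewed and heteroskedastic, and the null model may be as large as the set of restrictions. In balanced designs there are three thresholds, each of them sharp. The usual centering is valid for $k=o(n^{2/3})$, the usual scale for $k=o(n^{3/4})$, and asymptotic normality for $k=o(n^{4/5})$. Beyond the last threshold a single observation can determine the limit law, although all leverages vanish. A cross-fitted version of the statistic is standard normal over the entire range and is asymptotically equivalent to the LM statistic with known variances.

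## 1 Introduction

A series-based specification test needs many terms. Some remove the approximation bias of the null model, and the others give power against general alternatives. Limits on the number of terms therefore restrict both the models that can be tested and the departures that can be detected.

Korolev (2019), building on Hong and White (1995), Donald, Imbens and Newey (2003) and Gupta (2018), tests $r$ restrictions in a series regression with $k=m+r$ terms. His statistic $\xi_{HC}$ is an LM statistic that inverts White's (1980) covariance estimate. His Theorem 1 states that $(\xi_{HC}-r)/\sqrt{2r}$ is asymptotically standard normal. It requires $k^3/n\to0$ for splines and $k^4/n\to0$ for power series.

In this paper I replace that theorem by an expansion that holds whenever the largest leverage is $o(1/\log n)$. The statistic equals a constant, plus the familiar quadratic form in the errors, minus a weighted sum of centered *squared* errors. The last term is invisible under the usual rate conditions. Its weights come from the interaction of skewness with the estimated covariance matrix.

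The expansion has three consequences when leverages are of order $k/n$ and $r\asymp k$. First, Korolev's conclusion holds for $k=o(n^{2/3})$, and no such design allows more for all error distributions. Second, after recentering, the scale $\sqrt{2r}$ remains correct for $k=o(n^{3/4})$. Third, after recentering and rescaling, the statistic remains normal for $k=o(n^{4/5})$. An explicit design shows that the last two exponents cannot be raised. I also give a feasible statistic that is standard normal throughout $k=o(n/\log n)$.

The closest earlier results allow dimensions proportional to $n$, but under other restrictions. Boot and Ligtenberg (2025) treat the continuous updating objective function, which coincides with $\xi_{HC}$ when $m=0$. They assume symmetrically distributed moment conditions, which removes the skewness effects studied here. Pan and Zhou (2011) and Li, Pan and Zhou (2026) treat Hotelling's statistic for data matrices with i.i.d. entries. That structure does not hold for series terms multiplied by a common error. For general self-normalized sums of dimension $r$, the Wasserstein bound of Cai and Fang (2026) vanishes only if $r^3/n\to0$.

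Another line of work changes the statistic. Chao et al. (2014) and Anatolyev and Sølvsten (2023) obtain valid tests of proportionally many restrictions by avoiding the inverse of a robust covariance estimate. The latter authors leave the theory of Wald statistics that use this inverse to future research. I study the LM statistic that uses it, and I do not cover $k\asymp n$.

Several ingredients are known. Altonji and Segal (1996) and Newey and Smith (2004) trace the bias of optimally weighted estimators to third moments, and the former use sample splitting against it. Anatolyev (2012) studies the effect of many regressors on the homoskedastic LM test. The variance estimates in my cross-fitted statistic are those of Hartley, Rao and Kiefer (1969) and Cattaneo, Jansson and Newey (2018). To my knowledge, the expansion, the thresholds $n^{3/4}$ and $n^{4/5}$, and the non-Gaussian limit are new.

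Section 2 gives two examples. Section 3 defines the model and the statistics. Section 4 states and discusses the results, and Section 5 concludes. The Appendix contains the proofs.

## 2 Motivating Examples

**Example 1 (semiparametric spline regression).** Suppose that the null model has approximation error $O(m^{-\alpha})$ and that $m\asymp r\asymp k$. Korolev's bias condition is $nm^{-2\alpha}/\sqrt r\to0$. It is compatible with $k^3/n\to0$ only if $\alpha>5/4$. The results below lower the requirement to $\alpha>1/2$ for his statistic and to $\alpha>1/4$ for the cross-fitted one.

**Example 2 (a cell design).** Let the null be $E[Y_i|X_i]=0$, so that $m=0$. Let the errors be i.i.d. with variance one and third moment $\gamma\neq0$. There are $r$ ordinary cells, with $\ell_g=\ell(1+o(1))$ observations uniformly in $g$, and a cell $0$ with $\ell_0$ observations. In cell $g\ge1$, $Z_i$ is the $g$th unit vector. In cell $0$, $Z_i=r^{-1/2}(1,\dots,1)'$. Every regressor vector has length one, and every leverage is of order $1/\ell\asymp r/n$.

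The intuition for this example is as follows. The statistic is computed by regressing $1$ on $\varepsilon_iZ_i$. Each of the $r$ coefficients has a bias of about $-\gamma/\ell$. In cell $0$ these biases add up to about $-\gamma\sqrt r/\ell$. A squared error in that cell therefore enters the statistic with a weight of about $\gamma^2r/\ell^2$, which can exceed $\sqrt r$. Theorem 2 makes this precise.

## 3 The Model and Specification Test

### 3.1 The Model and Null Hypothesis

The data satisfy $Y_i=g(X_i)+\varepsilon_i$ with $E[\varepsilon_i|X_i]=0$, for $i=1,\dots,n$. The null hypothesis is that $g$ lies in a semiparametric class that is well approximated by linear combinations of $m$ series terms $W_i$. Another $r$ terms $Z_i$ capture departures from it.

I condition on the regressors, and all objects may depend on $n$. Results transfer to random regressors by a subsequence argument when the conditions on the design hold in probability. Write
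$$\sigma_i^2=E\varepsilon_i^2,\qquad \mu_{3i}=E\varepsilon_i^3,\qquad \mu_{4i}=E\varepsilon_i^4,\qquad \eta_i=\varepsilon_i^2-\sigma_i^2 .$$
The symbol $\circ$ is the entrywise product, $x^2=x\circ x$, $D(x)$ is the diagonal matrix with diagonal $x$, and $\iota$ is a vector of ones. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_p$ is the $\ell_p$ norm, and $\|\cdot\|_F$ is the Frobenius norm. Positive constants $c,C$ may change between lines.

### 3.2 Series Estimators

Let $P_W=(p_{ij})$ be the projection on the columns of $W$, and let $M=I-P_W$. The restricted residuals are
$$e=MY=\rho+M\varepsilon,\qquad \rho=M\,(g(X_1),\dots,g(X_n))'.$$
Let $\tilde Z=MZ$ and let $\mathcal Z$ be its column space. Let $H=UU'$ be the projection on $\mathcal Z$, where $U'U=I_r$. With $\Sigma=D(\sigma^2)$, define
$$\mathcal H=(h_{ij})=\tilde Z(\tilde Z'\Sigma\tilde Z)^{-1}\tilde Z'.$$
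The design enters the conditions through
$$\delta=\max_i(p_{ii}+H_{ii}),\qquad \Lambda=\sum_iH_{ii}(p_{ii}+H_{ii})\le\delta r,\qquad \kappa=\Lambda+\sqrt r .$$
I call a design *balanced* if $\delta=O(k/n)$ and $r\asymp k$. In that case $\Lambda\asymp k^2/n$.

### 3.3 Test Statistics

Korolev's statistic is
$$\xi_{HC}=e'\tilde Z\big(\tilde Z'D(e^2)\tilde Z\big)^{-1}\tilde Z'e,\qquad t_{HC}=\frac{\xi_{HC}-r}{\sqrt{2r}},$$
with the Moore–Penrose inverse if necessary. It is the explained sum of squares from regressing $1$ on $e_i\tilde Z_i$, so $0\le\xi_{HC}\le n$.

For the cross-fitted statistic, assign each observation to one of three folds, independently and with equal probabilities. For fold $f$, let $I_f$ be the diagonal matrix that selects it, and let $P_f$ be the projection on the columns of $I_fW$. Put
$$M_f=I_f-P_f,\qquad e_f=M_fY,\qquad A_f=\tilde Z\big(3\tilde Z'D(e_f^2)\tilde Z\big)^{-1}\tilde Z',\qquad \hat\sigma_f^2=(M_f\circ M_f)^{-1}e_f^2,$$
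where the last inverse is taken within the fold. For each ordered pair $(f_1,f_2)$, including pairs with $f_1=f_2$, fix a fold $f_3$ different from both. Define $t_{CF}=T_{CF}/\sqrt{2r}$, where
$$T_{CF}=\sum_{f_1,f_2}\Big\{e_{f_1}'A_{f_3}e_{f_2}-1\{f_1=f_2\}\sum_{i\in f_1}(M_{f_1}A_{f_3}M_{f_1})_{ii}\,\hat\sigma^2_{f_1,i}\Big\}.$$
Set $T_{CF}=0$ if one of the inverses does not exist. Both tests reject for large positive values.

## 4 Asymptotic Theory

### 4.1 Behavior of the Test Statistic under the Null and Local Alternatives

**Assumption 1.** The errors are independent with mean zero, $\sigma_i^2\ge c$, and $E|\varepsilon_i|^{4+\nu}\le C$ for some $\nu>0$.

This is Korolev's Assumption 2, with the moments taken conditionally on the regressors, as in his proofs.

**Assumption 2.** $(W,Z)$ has full column rank, $r\to\infty$, and $\delta\log n\to0$.

**Assumption 3.** $\|\rho\|^2=O(\sqrt r)$ and $\|\rho\|_\infty\to0$.

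Assumption 3 covers local alternatives. By the *null case* I mean $\|\rho\|^2=o(\sqrt r)$. Let $a_i=\mu_{3i}h_{ii}$ and
$$
\begin{aligned}
B_n={}&(\rho-a)'\mathcal H(\rho-a)+\sum_{i,j}\mu_{3i}\mu_{3j}h_{ij}^3\\
&+\sum_ih_{ii}(\Sigma-M\Sigma M)_{ii}+2\sum_i\big\{\sigma_i^4h_{ii}^2-(M\Sigma\mathcal H)_{ii}^2\big\}.
\end{aligned}\tag{1}
$$

**Theorem 1.** *Let Assumptions 1–3 hold and put $\tau_n=E\xi_{HC}$. There is a nonrandom vector $\bar v\in\mathcal Z$ such that, with $s_n^2=r+\|\bar v\|_4^4$,*
$$\xi_{HC}=\tau_n+Q-L+o_p(s_n),\qquad Q=\sum_{i\ne j}h_{ij}\varepsilon_i\varepsilon_j,\qquad L=\sum_i\bar v_i^2(\varepsilon_i^2-\sigma_i^2).\tag{2}$$
*Here $Q/\sqrt{2r}\overset d\to N(0,1)$, and $Q/\sqrt{2r}$ is asymptotically independent of $L/s_n$. Moreover,*
$$\|\bar v-\mathcal H(\rho-a)\|^2=o(\kappa),\qquad \tau_n=r+B_n+o(\kappa),\qquad |B_n|\le C(\Lambda+\|\rho\|^2).\tag{3}$$

**Corollary 1.** *Let Assumptions 1–3 hold.*

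*(a) If $\Lambda=O(\sqrt r)$, then $t_{HC}-B_n/\sqrt{2r}\overset d\to N(0,1)$. In the null case, $t_{HC}\overset d\to N(0,1)$ if $\Lambda=o(\sqrt r)$.*

*(b) If $\delta^{1/2}\Lambda=o(\sqrt r)$, or if $\mathcal H$ is uniformly bounded as an operator on $\ell_4$, then $(\xi_{HC}-\tau_n)/\sqrt{2r}\overset d\to N(0,1)$.*

*(c) If $\delta\Lambda=o(\sqrt r)$ and $\operatorname{Var}(\varepsilon_i^2)\ge c$, then $(\xi_{HC}-\tau_n)/(2r+\operatorname{Var}L)^{1/2}\overset d\to N(0,1)$.*

In balanced designs, the three $o(\sqrt r)$ conditions read $k=o(n^{2/3})$, $k=o(n^{3/4})$ and $k=o(n^{4/5})$.

**Remark 1.** The $\ell_4$ condition in (b) holds for piecewise polynomial bases on nested partitions, provided that in both partitions leverages are at most $C$ divided by the cell size. Indeed, with $V=(W,Z)$ and $\mathcal G=V(V'\Sigma V)^{-1}V'$, partitioned inversion gives
$$\mathcal H=\mathcal G-\mathcal G\,W(W'\mathcal GW)^{-1}W'\,\mathcal G.$$
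The matrices $\mathcal G$ and $W(W'\mathcal GW)^{-1}W'$ are block diagonal over the respective cells, with entries at most $C$ divided by the cell size. So $\mathcal H$ is symmetric with bounded absolute row sums. For these bases only the centering fails, all the way to $k=o(n/\log n)$.

### 4.2 Sharpness of the Three Thresholds

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\rho=0$ and $\sigma_i^2=1$.*

*(a) Suppose that one of the following holds:*

- *$\min_ip_{ii}\ge c\delta$;*
- *$\Lambda=O(r^2/n)$ and $\varepsilon_i=\pm\varepsilon_i^\circ$, where the $\varepsilon_i^\circ$ are i.i.d. with third moment $\gamma\ne0$ and the nonrandom signs are chosen as in the proof.*

*Then $t_{HC}\overset d\to N(0,1)$ if and only if $\Lambda=o(\sqrt r)$. If $\Lambda/\sqrt r\to\infty$, then $t_{HC}\overset p\to\infty$.*

*(b) In Example 2, let $\ell_0\sim\ell\sim c_*r^{1/3}$, so that $r\asymp n^{3/4}$. Then*
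$$\frac{\xi_{HC}-\tau_n}{\sqrt{2r}}\overset d\to N\Big(0,\;1+\frac{\gamma^4\operatorname{Var}(\varepsilon_1^2)}{32c_*^3}\Big).$$

*(c) In Example 2, let $\ell_0=1$, and let $\varepsilon_0$ be the error in cell $0$. If $\ell\sim c_*r^{1/4}$, so that $r\asymp n^{4/5}$, then*
$$\frac{\xi_{HC}-\tau_n}{\sqrt{2r}}\overset d\to \mathsf N-\frac{\gamma^2}{\sqrt2\,c_*^2}(\varepsilon_0^2-1),$$
*where $\mathsf N\sim N(0,1)$ is independent of $\varepsilon_0$. This limit is not normal. If $\ell=o(r^{1/4})$, then*
$$\frac{\ell^2}{\gamma^2r}(\xi_{HC}-\tau_n)=1-\varepsilon_0^2+o_p(1).$$

The first case of (a) includes Gaussian errors, and the second covers every balanced design. In the last display, one observation with vanishing leverage accounts for the entire fluctuation of the statistic.

**Remark 2.** Example 2 can arise from i.i.d. sampling. Take $X_i$ uniform on $[0,1]$, let the cells be intervals of lengths $\ell/n$ and $\ell_0/n$, and use the basis $\sqrt rZ_i$. Its sup norm is $\sqrt r$, the same order as for splines. The design in (b) then occurs with probability tending to one. The design in (c) occurs with probability tending to $\exp(-1)$.

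**Remark 3.** The Rademacher wild bootstrap does not repair the test. When $m=0$, the bootstrap statistic is a quadratic form in random signs whose matrix is a projection of rank $r$. It has mean $r$ and variance at most $2r$. In the second case of (a), the bootstrap test therefore rejects a true null with probability tending to one if $r/n^{2/3}\to\infty$.

### 4.3 A Cross-Fitted Statistic

**Theorem 3.** *Let Assumptions 1 and 2 hold. In the null case, $T_{CF}=Q+o_p(\sqrt r)$, and hence $t_{CF}\overset d\to N(0,1)$. Under Assumption 3 and $\|\mathcal H\rho\|_\infty=O(1)$,*
$$T_{CF}=e'\mathcal He-r+o_p(\sqrt r)=Q+\rho'\mathcal H\rho+o_p(\sqrt r).$$

Since $e'\mathcal He$ is the LM statistic with known variances, splitting the sample costs no local power to first order.

### 4.4 Discussion of the Results

The following corollary states the results under Korolev's primitive conditions.

**Corollary 2.** *Let the data be i.i.d., and let Assumption 1 hold conditionally on the regressors. Suppose that the basis can be normalized to a vector $\bar P(x)$ with $\sup_x\|\bar P(x)\|\le\zeta(k)$ and $E\bar P\bar P'\succeq cI$. Suppose that under the null $\sup_x|g(x)-W(x)'\beta_1|=O(m^{-\alpha})$ for some $\beta_1$, and that*
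$$r\to\infty,\qquad nm^{-2\alpha}/\sqrt r\to0,\qquad \zeta(k)^2\log n/n\to0 .$$
*Then $t_{CF}\overset d\to N(0,1)$. If also $\zeta(k)^2\sqrt r/n\to0$, then $t_{HC}\overset d\to N(0,1)$. If $\zeta(m)m^{-\alpha}\to0$, where $\zeta(m)$ bounds the normalized null basis, then Theorem 1 applies conditionally on the regressors.*

Korolev's theorem uses the same bias condition and also requires $\zeta(r)^2r^2/n\to0$. It imposes one further rate condition, which I drop. His proof takes $k\asymp r$ and $\zeta(k)\asymp\zeta(r)$. His conditions then imply those for $t_{HC}$ above for every basis with polynomially growing $\zeta$.

The gain comes from a different treatment of White's matrix. The earlier proof makes its estimation error $o_p(r^{-1/2})$ in Frobenius norm. My starting point is only a lower bound on its smallest eigenvalue. I write $\xi_{HC}$ as the maximum of a concave quadratic function and track how the maximizer responds to a change in one error. The vector $\bar v$ is the mean of that maximizer, restricted to the event on which the eigenvalue bound holds. The main step is a fourth-moment bound on the fluctuations of the maximizer (Lemma A.3).

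## 5 Conclusion

The robust LM statistic has a tractable null distribution whenever leverages are $o(1/\log n)$. Its usual centering, its usual scale and its normality can fail, in that order, at $n^{2/3}$, $n^{3/4}$ and $n^{4/5}$ terms. Cross-fitting removes all three failures. The results are asymptotic, and I have not studied finite sample performance. The law of the unmodified statistic with skewed errors and $k\asymp n$ is not determined here.

## Appendix A: Proofs and Auxiliary Results

### A.1 Auxiliary Lemmas

Assumptions 1–3 are in force, except that Lemmas A.1, A.2 and A.6 do not use Assumption 3. For a random variable $X$, write $|X|_p=(E|X|^p)^{1/p}$. For a random vector $z$, write $[z]^2=\sum_i|z_i|_4^2$.

I use the following elementary facts:
$$cH\preceq\mathcal H\preceq CH,\qquad \sum_j\sigma_j^2h_{ij}^2=h_{ii},\qquad z_i^2\le H_{ii}\|z\|^2\ \ (z\in\mathcal Z),\qquad \sum_j|M_{ij}^2-1\{i=j\}|\le3p_{ii}.$$
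Also $\|P_W\circ P_W\|\le\delta$, $\|M\circ M\|\le1$, and $\operatorname{Var}(\varepsilon'S\varepsilon)\le C\|S\|_F^2$ for nonrandom $S$.

Let $\phi_i,\phi_i^\dagger$ be centered functions of $\varepsilon_i$, and let $p\ge2$. Burkholder's and Minkowski's inequalities give
$$\Big|\sum_ic_i\phi_i\Big|_p\le C_p\|c\|\max_i|\phi_i|_p,\qquad \Big|\sum_{i\ne j}c_{ij}\phi_i\phi_j^\dagger\Big|_p\le C_p\|c\|_F\max_i|\phi_i|_p\max_j|\phi_j^\dagger|_p.\tag{A.1}$$
In particular, $|e_i|_{4+\nu}\le C$, and $d=e-\varepsilon$ satisfies $\max_i|d_i|_4\to0$.

If each $q_i$ is a sum of functions of at most two errors other than $\varepsilon_i$, then
$$E\|H(\phi\circ q)\|^2\le3\sum_iH_{ii}\,E\phi_i^2\,Eq_i^2.\tag{A.2}$$
To see this, take Hoeffding decompositions. The component of $\sum_iU_i\phi_iq_i$ indexed by a set of observations receives contributions only from indices $i$ in that set, and there are at most three of them.

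I use two bounds of Tropp (2012) for independent symmetric matrices $X_i$ of dimension at most $n$, with $\|X_i\|\le b$.

- If $X_i\succeq0$ and $\sum EX_i\succeq\mu I$, then $P\{\lambda_{\min}(\sum X_i)\le(1-t)\mu\}\le n\exp(-t^2\mu/2b)$ for $0\le t\le1$ (Chernoff).
- If $EX_i=0$ and $\|\sum EX_i^2\|\le\varsigma^2$, then $P(\|\sum X_i\|>t)\le2n\exp\{-t^2/(2\varsigma^2+2bt/3)\}$ (Bernstein).

**Lemma A.1.** *Let $U_0$ have at most $n$ rows, each of squared norm at most $\delta$, with $U_0'U_0\succeq I/4$. Let $P_0$ be a projection with diagonal entries at most $4\delta$, and let $y=x+(I-P_0)\varepsilon$ with $x$ nonrandom. There is $c_0>0$, depending only on Assumption 1, such that $U_0'D(y^2)U_0\succeq c_0I$ with probability at least $1-4n\exp(-c/\delta)$.*

Let $G$ be the event $U'D(e^2)U\succeq c_0I$. Put $A=U(U'D(e^2)U)^{-1}U'$ on $G$, and $A=0$ off $G$. Define
$$v=Ae,\quad \bar v=Ev,\quad \xi=e'Ae,\quad w=\mathcal He,\quad \omega_i=(1+e_i^2)^{1/2},\quad \|x\|_A^2=x'Ax .$$
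On $G$ we have $\xi=\xi_{HC}$ and $AD(e^2)z=z$ for $z\in\mathcal Z$. The matrix $D(e)AD(e)$ is a projection, and $A\preceq CH$. Hence
$$\|x\|_A\le C\|Hx\|,\qquad \|e\circ x\|_A\le\|x\|,\qquad \|e\circ Ax\|=\|x\|_A,\qquad \|Ax\|\le C\|x\|_A.\tag{A.3}$$
In particular, $\|\omega\circ v\|^2\le Cn$. Completing the square gives, on $G$ and for $z\in\mathcal Z$,
$$F(e,z):=2e'z-\|e\circ z\|^2=\xi-\|e\circ(z-v)\|^2.\tag{A.4}$$

By Lemma A.1, $P(G^c)$ decays faster than any power of $n$. By Hölder's inequality, so does the expectation over $G^c$ of any variable whose $L^p$ norm, for some $p>1$, is polynomial in $n$. I omit such terms. They are negligible relative to all bounds below, since $\delta r\ge\Lambda\ge1/n$.

Let $\varepsilon^*$ be an independent copy of $\varepsilon$, and let $E^*$ integrate over it. For a given $j$, a superscript $+$ denotes a quantity recomputed with $\varepsilon_j^*$ in place of $\varepsilon_j$. Put $\nabla_jf=(f^+-f)1\{|\varepsilon_j|\le|\varepsilon_j^*|\}$.

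**Lemma A.2.** *For square integrable $f=f(\varepsilon)$, $\operatorname{Var}f\le\sum_jE(\nabla_jf)^2$. If $Ef^4<\infty$, then*
$$E(f-Ef)^4\le CE\Big(\sum_jE^*(\nabla_jf)^2\Big)^2+C\sum_jE(\nabla_jf)^4 .$$

Let $J_j$ be the indicator that $|\varepsilon_j|\le|\varepsilon_j^*|$ and that $G$ holds for both samples. In all applications, the indicator in $\nabla_j$ can be replaced by $J_j$ at negligible cost. Write $t=\varepsilon_j^*-\varepsilon_j$, so that $e^+=e+tM_j$, where $M_j$ is column $j$ of $M$. When $J_j=1$, we have $|t|\le\bar t:=2|\varepsilon_j^*|$, and $\bar t$ is independent of $\varepsilon$. Put
$$u=v^+-v,\qquad R_j=J_j\|e^+\circ u\|^2 .$$

**Lemma A.3.** $E\|\omega\circ(v-\bar v)\|_4^4+\sum_jER_j^2=o(s_n^2)$.

For fixed $K\ge1$, let $\bar\varepsilon_i=\varepsilon_i1\{|\varepsilon_i|\le K\}$, $\bar\eta_i=\bar\varepsilon_i^2-E\bar\varepsilon_i^2$, and $\epsilon_K=\sup_{n,i}|\varepsilon_i-\bar\varepsilon_i|_4$. Then $\epsilon_K\to0$ as $K\to\infty$. In arguments involving $K$, I let $n\to\infty$ first and $K\to\infty$ afterwards.

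**Lemma A.4.** *(a) For every random vector $z$, $E\|(e^2-\bar\varepsilon^2)\circ z\|_A^2\le C\{\epsilon_K^2+K^2o(1)\}[z]^2$.*

*(b) If $z$ takes values in $\mathcal Z$, then $E\|(e^2-\sigma^2)\circ z\|_A^2=o(1)[z]^2$.*

*The $o(1)$ terms do not depend on $z$.*

Let $\mathring w_i=\sum_{j\ne i}h_{ij}\varepsilon_j$ and $\psi_0=a+\eta\circ\mathring w$.

**Lemma A.5.** *We have $E\|H\psi_0\|^2\le C\Lambda$, and*
$$E\|v-w+\mathcal H\psi_0\|^2=o(\kappa),\qquad E\xi=EF(e,w)+E\psi_0'\mathcal H\psi_0+o(\kappa).$$

**Lemma A.6.** *For nonrandom $c\in\mathbb R^n$ with $\|c\|\le1$ and all real $t_1,t_2$,*
$$E\exp\big(\mathrm it_1Q/\sqrt{2r}+\mathrm it_2c'\eta\big)-\exp(-t_1^2/2)\,E\exp(\mathrm it_2c'\eta)\to0 .$$

### A.2 Proof of Theorem 1

*Step 1. The expansion.* Let $f=\xi-e'\mathcal He+\|e\circ\bar v\|^2$ and $x=v^2-\bar v^2$. When $J_j=1$, (A.4) gives $\xi^+=F(e^+,v)+R_j$ and $\xi=F(e,v)$. Since $Mv=v$ and $M\mathcal H=\mathcal H$,
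$$f^+-f=2t(v-w)_j-t^2h_{jj}-2t\{M(e\circ x)\}_j-t^2\{(M\circ M)x\}_j+R_j .$$
Bound $|t|$ by $\bar t$ and apply Lemma A.2:
$$\operatorname{Var}f\le C\Big\{E\|v-w\|^2+\delta r+E\|\omega\circ x\|^2+\sum_jER_j^2\Big\}.$$
By Lemma A.5, $E\|v-w\|^2=O(\kappa)=o(r)$. By Cauchy–Schwarz and Lemma A.3,
$$E\|\omega\circ x\|^2\le\big(E\|\omega\circ(v-\bar v)\|_4^4\big)^{1/2}\big(E\|v+\bar v\|_4^4\big)^{1/2}=o(s_n^2).$$
Thus $\operatorname{Var}f=o(s_n^2)$.

Next,
$$e'\mathcal He-r-\rho'\mathcal H\rho-Q=\sum_ih_{ii}\eta_i+2\rho'\mathcal H\varepsilon\tag{A.5}$$
has mean zero and variance $O(\delta r+\sqrt r)=o(r)$. With $\bar D=D(\bar v^2)$, the difference $\|e\circ\bar v\|^2-L$ equals a constant plus $\varepsilon'(M\bar DM-\bar D)\varepsilon+2\rho'\bar DM\varepsilon$. Since $\|P_W\bar D\|_F^2\le\delta\|\bar v\|_4^4$, its variance is at most $C(\delta+\|\rho\|_\infty^2)\|\bar v\|_4^4=o(s_n^2)$. This proves (2). Lemma A.6 with $c=\bar v^2/s_n$ gives the claims about the limit.

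*Step 2. The vector $\bar v$.* We have $Ew=\mathcal H\rho$ and $E\psi_0=a$. Lemma A.5 and Jensen's inequality give the first part of (3).

*Step 3. The centering.* Independence gives $E[\eta_i\mathring w_i\eta_j\mathring w_j]=\mu_{3i}\mu_{3j}h_{ij}^2$ for $i\ne j$. Also $E\mathring w_i^2=h_{ii}-\sigma_i^2h_{ii}^2$. Therefore
$$E\psi_0'\mathcal H\psi_0=a'\mathcal Ha+\sum_{i,j}\mu_{3i}\mu_{3j}h_{ij}^3+\sum_i(\mu_{4i}-\sigma_i^4)h_{ii}^2+O(\delta\Lambda).\tag{A.6}$$

Write $e^0=M\varepsilon$, $w^0=\mathcal H\varepsilon$, $z=\mathcal H\rho$ and $\lambda=\rho'\mathcal H\rho=z'\Sigma z$. Then $EF(e,w)=2r+2\lambda-\sum_iEe_i^2w_i^2$, where
$$
\begin{aligned}
Ee_i^2w_i^2={}&E(e_i^0w_i^0)^2+z_i^2E(e_i^0)^2+2z_iE[(e_i^0)^2w_i^0]\\
&+\rho_i^2(z_i^2+h_{ii})+4\rho_iz_iE[e_i^0w_i^0]+2\rho_iE[e_i^0(w_i^0)^2].
\end{aligned}
$$
The moments satisfy
$$
\begin{aligned}
E(e_i^0w_i^0)^2&=(M\Sigma M)_{ii}h_{ii}+2(M\Sigma\mathcal H)_{ii}^2+(\mu_{4i}-3\sigma_i^4)h_{ii}^2+O(\delta p_{ii}H_{ii}),\\
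E(e_i^0)^2&=(M\Sigma M)_{ii}=\sigma_i^2+O(p_{ii}),\\
E[(e_i^0)^2w_i^0]&=\textstyle\sum_jM_{ij}^2h_{ij}\mu_{3j}=a_i+O(p_{ii}\sqrt{\delta H_{ii}}),\\
(E[e_i^0w_i^0])^2&=(M\Sigma\mathcal H)_{ii}^2\le CH_{ii}(p_{ii}+H_{ii}),\\
E[e_i^0(w_i^0)^2]&=\textstyle\sum_jM_{ij}h_{ij}^2\mu_{3j}=O(\delta H_{ii}).
\end{aligned}
$$
Sum over $i$, using Cauchy–Schwarz and Assumption 3. The second and third terms of $Ee_i^2w_i^2$ contribute $\lambda+2a'\mathcal H\rho+o(\kappa)$, and the last three contribute $o(\kappa)$.

Now add (A.6) and use $r=\sum_i\sigma_i^2h_{ii}$. The fourth moments cancel, and Lemma A.5 yields $\tau_n=r+B_n+o(\kappa)$. The bound on $B_n$ follows from the displayed estimates, $\|a\|^2\le C\Lambda$, and $\sum_{i,j}|h_{ij}|^3\le\sum_{i,j}h_{ij}^2(h_{ii}+h_{jj})/2\le C\Lambda$. ∎

### A.3 Proofs of Corollaries 1 and 2

*Corollary 1.* By (3), $\|\bar v\|^2=O(\kappa)$. Since $\bar v\in\mathcal Z$, it follows that $\|\bar v\|_\infty^2=O(\delta\kappa)$ and $\|\bar v\|_4^4=O(\delta\kappa^2)$. Hence
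$$\xi_{HC}=r+B_n+Q+o_p(\kappa),\tag{A.7}$$
which gives (a). The first condition in (b) gives $\|\bar v\|_4^4=o(r)$, which suffices by (2). Under (c), $\max_i\bar v_i^2=o(s_n)$ and $2r+\operatorname{Var}L\asymp s_n^2$. Lyapunov's theorem for $L$ and asymptotic independence finish that case.

For the second condition in (b), note that $v=w1_G-\mathcal H\{(e^2-\sigma^2)\circ v\}$. Taking expectations gives $\bar v=\mathcal Hb$, where
$$b_i=E[e_i1_G]-(Ee_i^2-\sigma_i^2)\bar v_i-E[e_i^2(v_i-\bar v_i)].$$
We have $\|\rho\|_4^4=o(\sqrt r)$ and $\max_i|Ee_i^2-\sigma_i^2|\to0$. The fourth power of the last term is at most $CE(v_i-\bar v_i)^4$. So Lemma A.3 gives
$$\bar v=\mathcal Hb,\qquad \|b\|_4^4=o(r+\|\bar v\|_4^4).\tag{A.8}$$
If $\mathcal H$ is bounded on $\ell_4$, this forces $\|\bar v\|_4^4=o(r)$. ∎

*Corollary 2.* By the Chernoff bound, $n^{-1}\sum_i\bar P(X_i)\bar P(X_i)'\succeq cI/2$ with probability tending to one. On that event $\delta\le C\zeta(k)^2/n$, and $p_{ii}\le C\zeta(m)^2/n$. The vector $\rho$ is $M$ times the vector of approximation errors. So $\|\rho\|^2\le Cnm^{-2\alpha}=o(\sqrt r)$ and $\|\rho\|_\infty\le C\zeta(m)m^{-\alpha}$, and the latter bound also holds with $\zeta(k)$. Theorem 3 gives the first claim, and the third follows as well.

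If $\zeta(k)^2\sqrt r/n\to0$, then $\Lambda\le\delta r=o(\sqrt r)$. Also $\zeta(k)^2m^{-2\alpha}=\{\zeta(k)^2\sqrt r/n\}\{nm^{-2\alpha}/\sqrt r\}\to0$. So Corollary 1(a) applies. ∎

### A.4 Proof of Theorem 2

*Part (a).* Here $\mathcal H=H$, and (1) reduces to
$$B_n=\|Ha\|^2+\sum_{i,j}\mu_{3i}\mu_{3j}H_{ij}^3+\sum_iH_{ii}p_{ii}.$$
All three terms are nonnegative, the second by the Schur product theorem. By (A.7) and Corollary 1(a), it suffices to show that $B_n\ge c\Lambda$. In the first case, the last term is at least $c\delta r\ge c\Lambda$.

In the second case, let $z\sim N(0,H)$. Then $E\|z\|\le\sqrt r$, and by convexity
$$E\sum_i|z_i|H_{ii}=\sqrt{2/\pi}\sum_iH_{ii}^{3/2}\ge\sqrt{2/\pi}\;r^{3/2}n^{-1/2}.$$
So some nonzero $z\in\mathcal Z$ satisfies $\sum_i|z_i|H_{ii}\ge c\,rn^{-1/2}\|z\|$. Choose the signs so that $\mu_{3i}z_i\ge0$. Then $\|Ha\|\ge z'a/\|z\|\ge c|\gamma|rn^{-1/2}$, as required.

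*Parts (b) and (c).* Let $q=r^{-1/2}\iota\in\mathbb R^r$ and $\lambda_0=\lim\ell_0/\ell\in\{0,1\}$. Then $Z'Z=\ell\{I+\lambda_0qq'+o(1)\}$ in operator norm. Hence $H_{ii}\sim1/\ell$ uniformly over the ordinary cells, $\delta\le C/\ell$, and $\kappa\asymp r/\ell$. It follows that $Z'a=\gamma\sqrt r\{q+o(1)\}$ in Euclidean norm.

The vector $\bar v\in\mathcal Z$ has a constant value $\bar v_{(g)}$ on cell $g$. By (3) and $z_i^2\le\delta\|z\|^2$ on $\mathcal Z$,
$$\bar v_{(0)}=-q'(Z'Z)^{-1}Z'a+o(\sqrt{\delta\kappa})\sim-\frac{\gamma\sqrt r}{(1+\lambda_0)\ell}.$$
By (A.8), $Z'(\bar v-b)=0$. For $g\ge1$ this says
$$\ell_g\bar v_{(g)}=\sum_{i\in\text{cell }g}b_i+r^{-1/2}\sum_{i\in\text{cell }0}(b_i-\bar v_i).$$
By Hölder's inequality,
$$\sum_{g\ge1}\ell_g\bar v_{(g)}^4\le C\|b\|_4^4+Cr^{-1}\|b-\bar v\|_4^4=o(s_n^2).$$
Thus $s_n^2\sim r+\ell_0\bar v_{(0)}^4$ and $L=\bar v_{(0)}^2\sum_{i\in\text{cell }0}\eta_i+o_p(s_n)$.

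In (b), $\ell_0\bar v_{(0)}^4/(2r)\to\gamma^4/(32c_*^3)$, and the central limit theorem applies to the sum. In (c), the sum has one term and $\bar v_{(0)}^2\sim\gamma^2r/\ell^2$. Theorem 1 gives the stated limits. Finally, $\varepsilon_0^2$ is nonnegative and $\operatorname{Var}(\varepsilon_0^2)\ge\gamma^2>0$, so it is not normal. By Cramér's decomposition theorem, the first limit in (c) is not normal either. ∎

### A.5 Proof of Theorem 3

*Step 1. The folds.* Let $V$ be an orthonormal basis for the columns of $(W,Z)$. By the Chernoff bound, the event $\mathcal F$ that $V'I_fV\succeq I/4$ for all $f$ has probability tending to one. On $\mathcal F$ we have $P_f\preceq4I_fP_WI_f$, so $(P_f)_{ii}\le4\delta$. For nonrandom $x$ with $P_Wx=0$,
$$E\big[1_{\mathcal F}\|P_fx\|^2\big]\le4E\|P_W(I_f-I/3)x\|^2\le C\delta\|x\|^2.\tag{A.9}$$
This applies to $\rho$ and to the columns of $U$.

Apply Lemma A.1 within fold $f$, conditionally on the assignment. It gives an event $G_f\subset\mathcal F$, of probability tending to one, on which $A_f\preceq CH$. This event depends only on the assignment and the errors in fold $f$. Redefine $A_f=0$ off $G_f$.

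*Step 2. The weighting matrices.* Let $z=\mathcal Hx$ with $x$ nonrandom, and let $d_f=e_f-I_f\varepsilon=M_f\rho-P_f\varepsilon$. On $G_f$,
$$(A_f-\mathcal H)x=A_f\{(\sigma^2-3e_f^2)\circ z\},\qquad e_f^2-I_f\bar\varepsilon^2=e_f\circ(e_f-I_f\bar\varepsilon)+\bar\varepsilon\circ d_f .$$
The analog of (A.3) therefore gives
$$\|(A_f-\mathcal H)x\|\le C\Big\{\|(\varepsilon-\bar\varepsilon)\circ z\|+K\|d_f\circ z\|+\big\|H\{(3I_f\bar\varepsilon^2-\sigma^2)\circ z\}\big\|\Big\}.$$
The entries of $3I_f\bar\varepsilon^2$ are independent and bounded by $3K^2$, with means $E\bar\varepsilon_i^2$. Hence
$$E\big[1_{G_f}\|(A_f-\mathcal H)x\|^2\big]\le C(\epsilon_K^2+K^4\delta)\|z\|^2+CK^2E\big[1_{\mathcal F}\|z\circ M_f\rho\|^2\big].\tag{A.10}$$
Sum this over the unit vectors $x$, using $\sum_jh_{ij}^2\le C\delta$. The result is $\|A_f-\mathcal H\|_F^2=o_p(r)$.

*Step 3. The quadratic forms.* On $\mathcal F$ we have $T_{CF}=\sum_{f_1,f_2}(\rho+\varepsilon)'C_{f_1f_2}(\rho+\varepsilon)$, where
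$$C_{f_1f_2}=M_{f_1}\big(A_{f_3}-1\{f_1=f_2\}D(\vartheta)\big)M_{f_2},\qquad \vartheta=(M_{f_1}\circ M_{f_1})^{-1}\operatorname{diag}(M_{f_1}A_{f_3}M_{f_1}).$$
Every $C_{f_1f_2}$ has zero diagonal by construction. Within a fold, $M_f\circ M_f-I$ has absolute row sums at most $12\delta$. The diagonal of $M_{f_1}A_{f_3}M_{f_1}$ has entries in $[0,C\delta]$ and sum at most $Cr$. So $\|\vartheta\|_\infty\le C\delta$, $\|\vartheta\|^2\le C\delta r$, and $\|C_{f_1f_2}\|\le C$.

Let $\mathring{\mathcal H}$ be $\mathcal H$ with its diagonal set to zero. By (A.9) and Step 2,
$$\|C_{f_1f_2}-I_{f_1}\mathring{\mathcal H}I_{f_2}\|_F=o_p(\sqrt r).$$
This difference has zero diagonal and is supported on folds $f_1$ and $f_2$. Given the assignment, it is independent of the errors in those folds. Conditional Chebyshev bounds give
$$T_{CF}=Q+\sum_{f_1,f_2}\rho'C_{f_1f_2}\rho+O_p(\|\rho\|)+o_p(\sqrt r).$$
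The sum is $O_p(\|\rho\|^2)$, so the null case follows from Lemma A.6.

*Step 4. Local alternatives.* By (A.9) and $E\|H(I_f-I/3)\rho\|^2\le\delta\|\rho\|^2$, we have $HM_f\rho=H\rho/3+o_p(r^{1/4})$. Hence $\rho'C_{f_1f_2}\rho=\rho'A_{f_3}\rho/9+o_p(\sqrt r)$. Apply (A.10) with $x=\rho$, using
$$\|z\circ M_f\rho\|^2\le2\|\rho\|_\infty^2\|z\|^2+2\|z\|_\infty^2\|P_f\rho\|^2 .$$
This gives $\rho'A_f\rho=\rho'\mathcal H\rho+o_p(\sqrt r)$. There are nine pairs, and (A.5) completes the proof. ∎

### A.6 Proofs of Auxiliary Lemmas

**Proof of Lemma A.1.** Let $\varepsilon^{(1)},\varepsilon^{(2)}$ be independent copies of $\varepsilon$, let $\Delta=(\varepsilon^{(1)}-\varepsilon^{(2)})/2$, and let $\varsigma$ be a vector of independent random signs. We may represent $\varepsilon=(\varepsilon^{(1)}+\varepsilon^{(2)})/2+\varsigma\circ\Delta$.

By the Paley–Zygmund and Chebyshev inequalities, there are $c_1,C_1,c_2>0$ such that each $i$ lies in $\mathcal I=\{i:c_1\le|\Delta_i|\le C_1\}$ with probability at least $c_2$, independently across $i$. Let $U_{0i}$ be the rows of $U_0$. By the Chernoff bound, $\sum_{i\in\mathcal I}U_{0i}U_{0i}'\succeq c_2I/8$ except with probability $n\exp(-c/\delta)$.

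Condition on the two copies and on the signs outside $\mathcal I$. Then $y=x^\dagger+\phi-P_0\phi$, where $x^\dagger$ is fixed and $\phi_i=\varsigma_i\Delta_i1\{i\in\mathcal I\}$. By Hoeffding's inequality, $\|P_0\phi\|_\infty\le c_1/2$ except with probability $2n\exp(-c/\delta)$.

Let $\mathcal I^\dagger$ contain those $i\in\mathcal I$ for which $\phi_i$ has the sign of $x_i^\dagger$, counting zero as positive. Its members are selected independently with probability $1/2$. So $\sum_{i\in\mathcal I^\dagger}U_{0i}U_{0i}'\succeq c_2I/32$ except with probability $n\exp(-c/\delta)$. Outside the exceptional events, $|y_i|\ge c_1/2$ for $i\in\mathcal I^\dagger$. Take $c_0=c_1^2c_2/128$. ∎

**Proof of Lemma A.2.** The Efron–Stein (1981) inequality states that $\operatorname{Var}f\le\frac12\sum_jE(f^+-f)^2$. Exchanging $\varepsilon_j$ and $\varepsilon_j^*$ gives the first claim.

For the second, let $Ef=0$ and $\Gamma=\sum_jE^*(\nabla_jf)^2$. Apply the first claim to $f$ and to $f^2$, for which $\nabla_j(f^2)=2f\nabla_jf+(\nabla_jf)^2$. This gives
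$$Ef^4\le(E\Gamma)^2+8E[f^2\Gamma]+2\sum_jE(\nabla_jf)^4 .$$
Now use $8f^2\Gamma\le f^4/2+32\Gamma^2$. ∎

**Proof of Lemma A.3.** All pathwise statements below assume $J_j=1$. Put $y=\omega^2\circ v^2$ and $\mathcal N=E\|y\|^2<\infty$. Define
$$\theta=\delta+\max_j\big\{E[\bar t^4\min(1,\delta\bar t^2)]\big\}^{1/2},$$
which tends to zero by Assumption 1. The normal equations are $H(e^2\circ v)=He$ and their $+$ version. Subtracting them gives
$$u=tA^+\{M_j-M_j\circ(e^++e)\circ v\}=tA\{M_j-M_j\circ(e^++e)\circ v^+\}.\tag{A.11}$$

*Step 1. The size of $R_j$.* By (A.3) and the first form of (A.11),
$$R_j=t^2\|M_j-M_j\circ(e^++e)\circ v\|_{A^+}^2,\qquad \|u\|^2\le CR_j.$$
We have $\|M_j\|_{A^+}^2=A_{jj}^+\le CH_{jj}$. In the other term, write $M_j$ as the $j$th unit vector minus the $j$th column of $P_W$. For the unit vector, use
$$A_{jj}^+(e_j^+)^2\le\min\{1,C\delta(e_j^+)^2\}\le C\delta e_j^2+C\min(1,\delta\bar t^2)$$
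and $A_{jj}^+e_j^2\le C\delta e_j^2$. For the column of $P_W$, use (A.3). The result is
$$R_j\le C\bar t^2\Big[H_{jj}+\{\delta+\min(1,\delta\bar t^2)\}y_j+\sum_lp_{lj}^2y_l\Big].$$
Put $\beta_j=H_{jj}+\theta y_j+\sum_lp_{lj}^2y_l$. Then
$$E^*R_j^2\le C\beta_j^2,\qquad E^*[\bar t^2R_j]\le C\beta_j,\qquad \|\beta\|^2\le C(\delta r+\theta^2\|y\|^2).\tag{A.12}$$

*Step 2. The sum of squared increments.* Let $S=D(\omega)AD(\omega)$. By (A.3), $0\preceq S\preceq CI$. Hence
$$\sum_iS_{li}^2\le CS_{ll}\le C\min(1,\omega_l^2H_{ll}),\qquad \|S\circ S\|\le C .$$
Note that $(e^++e)\circ v^+=2e\circ v+tM_j\circ v+e^+\circ u+e\circ u$. So the second form of (A.11) reads
$$\omega\circ u=tS\{M_j\circ(x-z)\},\qquad x_i=\frac{1-2e_iv_i}{\omega_i},\qquad z_i=\frac{tM_{ij}v_i+e_i^+u_i+e_iu_i}{\omega_i}.$$
The vector $x$ does not depend on $j$ or on $\varepsilon^*$, and $x_i^2\le2+8v_i^2$. Also $\|z\|^2\le C(\bar t^2\|M_j\circ v\|^2+R_j)$. By Cauchy–Schwarz,
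$$\omega_l^2u_l^2\le2\bar t^2\{SD(x)M\}_{lj}^2+2\bar t^2\|z\|^2\sum_iS_{li}^2M_{ij}^2 .$$
Let $\Gamma_l=\sum_jE^*[J_j\omega_l^2u_l^2]$. Since $M$ is a projection, $\sum_j\{SD(x)M\}_{lj}^2\le\sum_iS_{li}^2x_i^2$. With (A.12), we get the entrywise bounds
$$\Gamma\le C(S\circ S)\big[\iota+v^2+(M\circ M)\{(M\circ M)v^2+\beta\}\big]\le C(S\circ S)(\iota+v^2+\beta^\dagger).$$
The second bound uses $M\circ M\le I+P_W\circ P_W$ entrywise. It holds with a vector $\beta^\dagger\ge0$ such that $\|\beta^\dagger\|\le C(\delta\|y\|+\|\beta\|)$. Moreover,
$$E\|(S\circ S)\iota\|^2\le C\sum_lH_{ll}^2E\omega_l^4\le C\delta r,\qquad \|(S\circ S)v^2\|^2\le C\sum_iS_{ii}v_i^4\le C\delta\|y\|^2 .$$
Together with (A.12), this gives
$$E\|\Gamma\|^2+E\|\beta\|^2+\sum_jER_j^2\le C(\delta r+\theta\mathcal N).\tag{A.13}$$

*Step 3. Closing the inequality.* Apply Lemma A.2 to each $v_l$, whose increment is $u_l$, and sum over $l$. Since $\|u\|_4^4\le CR_j^2$, (A.13) gives $E\|v-\bar v\|_4^4\le C(\delta r+\theta\mathcal N)$.

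Next apply Lemma A.2 to $f_l=e_l(v_l-\bar v_l)$. Its increment is $e_l^+u_l+tM_{lj}(v_l-\bar v_l)$, and $e_l^+u_l=e_lu_l+tM_{lj}u_l$. Hence
$$\sum_jE^*[J_j(f_l^+-f_l)^2]\le C\big\{\Gamma_l+\{(M\circ M)\beta\}_l+(v_l-\bar v_l)^2\big\},$$
$$\sum_{l,j}E[J_j(f_l^+-f_l)^4]\le C\sum_jER_j^2+CE\|v-\bar v\|_4^4 .$$
Also $(Ef_l)^4\le CE(v_l-\bar v_l)^4$. Combining these bounds,
$$\mathcal D:=E\|\omega\circ(v-\bar v)\|_4^4\le C(\delta r+\theta\mathcal N).$$
Finally, $\mathcal N\le8\mathcal D+C\|\bar v\|_4^4$. Since $\theta\to0$, we get $\mathcal D\le C(\delta r+\theta\|\bar v\|_4^4)$ for large $n$, and $\mathcal N=O(s_n^2)$. This and (A.13) prove the lemma. ∎

**Proof of Lemma A.4.** Because $\bar\varepsilon\circ(\varepsilon-\bar\varepsilon)=0$, we have $e^2-\bar\varepsilon^2=e\circ(e-\bar\varepsilon)+\bar\varepsilon\circ d$. By (A.3),
$$\|(e^2-\bar\varepsilon^2)\circ z\|_A\le\|(\varepsilon-\bar\varepsilon)\circ z\|+CK\|d\circ z\|.$$
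Hölder's inequality gives (a).

For (b), let $\Theta=\|U'D(\bar\eta)U\|\le K^2$. Its summands have norm at most $K^2\delta$, and their variance parameter is at most $K^4\delta$. By the Bernstein bound and $\delta\log n\to0$, $|\Theta|_4\to0$ for fixed $K$. For $z\in\mathcal Z$,
$$\|(\bar\varepsilon^2-\sigma^2)\circ z\|_A\le C(\Theta+\epsilon_K^2)\|z\|,\qquad E[\Theta^2\|z\|^2]\le|\Theta|_4^2[z]^2 .$$
Combine this with (a). ∎

**Proof of Lemma A.5.** The bound on $E\|H\psi_0\|^2$ follows from (A.2). Let $\psi=(e^2-\sigma^2)\circ w$. On $G$,
$$(A-\mathcal H)x=-A\{(e^2-\sigma^2)\circ\mathcal Hx\}\quad\text{for all }x.\tag{A.14}$$
Hence $v-w=-A\psi$ and, by (A.4), $\xi=F(e,w)+\|\psi\|_A^2$. It therefore suffices to prove
$$E\|\psi-\psi_0\|_A^2=o(\kappa),\qquad E\|(A-\mathcal H)\psi_0\|^2=o(\kappa).\tag{A.15}$$

*The first bound.* With $h=(h_{11},\dots,h_{nn})'$, we have $w=\mathcal H\rho+h\circ\varepsilon+\mathring w$. So
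$$\psi-\psi_0=(e^2-\sigma^2)\circ\mathcal H\rho+\{(e^2-\sigma^2)\circ h\circ\varepsilon-a\}+(e+\varepsilon)\circ d\circ\mathring w .$$
The first term contributes $o(\sqrt r)$ by Lemma A.4(b).

In the second term, $[h\circ\varepsilon]^2\le C\Lambda$, so Lemma A.4(a) allows $e^2$ to be replaced by $\bar\varepsilon^2$. The resulting vector has independent entries, with means at most $\epsilon_K^3h_{ii}$ in absolute value and variances at most $CK^4h_{ii}^2$. By (A.3), it contributes at most $C(\epsilon_K^6+K^4\delta)\Lambda$.

For the third term, let $\check\varepsilon=\bar\varepsilon-E\bar\varepsilon$ and
$$q_i=-\Big(\sum_{j\ne i}p_{ij}\check\varepsilon_j\Big)\Big(\sum_{j\ne i}h_{ij}\check\varepsilon_j\Big),\qquad x=d\circ\mathring w-q .$$
Then $x_i$ equals $(\rho_i-p_{ii}\varepsilon_i)\mathring w_i$ plus a variable that is independent of $\varepsilon_i$. By (A.1), that variable has second moment at most $C\epsilon_K^2p_{ii}H_{ii}$. So by (A.3),
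$$E\|(e+\varepsilon)\circ x\|_A^2\le C\sum_iE[(1+\varepsilon_i^2)x_i^2]\le C(\delta\sqrt r+\delta\Lambda+\epsilon_K^2\Lambda).$$
By (A.1) with $p=8$, $[q]^2\le CK^4\Lambda$. Write $(e+\varepsilon)\circ q=2\varepsilon\circ q+d\circ q$. By (A.2), $E\|H(\varepsilon\circ q)\|^2\le CK^4\delta\Lambda$. By Hölder's inequality, $E\|d\circ q\|^2=K^4o(\Lambda)$. Letting $n\to\infty$ and then $K\to\infty$ proves the first bound in (A.15).

*The second bound.* Let $\bar\psi_0=a+\bar\eta\circ\mathring w$. By (A.2), $E\|H(\psi_0-\bar\psi_0)\|^2\le C\epsilon_K^4\Lambda$. The vector $z=\mathcal H\bar\psi_0$ has entries
$$z_l=(\mathcal Ha)_l+\sum_{i\ne j}h_{li}h_{ij}\bar\eta_i\varepsilon_j .$$
By (A.1),
$$[z]^2\le C\|a\|^2+CK^4\sum_{l,i,j}h_{li}^2h_{ij}^2\le CK^4\Lambda .$$
Now (A.14) and Lemma A.4(b) give $E\|(A-\mathcal H)\bar\psi_0\|^2=K^4o(\Lambda)$. Since $\|(A-\mathcal H)x\|\le C\|Hx\|$, the second bound in (A.15) follows. ∎

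**Proof of Lemma A.6.** Let $\mathcal I=\{i:|c_i|>r^{-1/2}\}$, which has at most $r$ elements. The terms of $Q$ with an index in $\mathcal I$ have total variance $O(\delta r)$, so they can be deleted. What remains is independent of $\sum_{i\in\mathcal I}c_i\eta_i$. We may therefore set $c_i=0$ on $\mathcal I$. We may also pass to a subsequence along which $\operatorname{Var}(c'\eta)$ converges.

Let $T$ be the strictly lower triangular part of $\mathcal H$, with the rows and columns in $\mathcal I$ set to zero. The variables
$$t_1\sqrt{2/r}\;\varepsilon_i(T\varepsilon)_i+t_2c_i\eta_i$$
are martingale differences. For $p=2+\nu/2$, the sum of their $p$th absolute moments is at most $C\sum_i(H_{ii}/r+c_i^2)^{p/2}\to0$, by (A.1). The sum of their conditional variances is
$$\frac{2t_1^2}{r}\,\varepsilon'T'\Sigma T\varepsilon+2t_1t_2\sqrt{2/r}\,\sum_ic_i\mu_{3i}(T\varepsilon)_i+t_2^2\operatorname{Var}(c'\eta).$$
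Since $\sum_{i,j}\sigma_i^2\sigma_j^2h_{ij}^2=r$, the first term has mean $t_1^2\{1+O(\delta)\}$. The second has mean zero.

Triangular truncation is bounded in the Schatten 4-norm, uniformly in the dimension (Macaev's theorem; see Gohberg and Krein, 1970). Hence $\|T\|^4\le\|T'T\|_F^2\le C\operatorname{tr}\mathcal H^4\le Cr$. The first two terms thus have variances $O(r^{-1})$ and $O(r^{-1/2})$.

The Lyapunov condition holds and the conditional variances converge in probability to a constant. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives a normal limit with variance $t_1^2+t_2^2\lim\operatorname{Var}(c'\eta)$. The claim follows. ∎

## References

Altonji, J. G., and L. M. Segal (1996). Small-sample bias in GMM estimation of covariance structures. *Journal of Business & Economic Statistics* 14.

Anatolyev, S. (2012). Inference in regression models with many regressors. *Journal of Econometrics* 170.

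Anatolyev, S., and M. Sølvsten (2023). Testing many restrictions under heteroskedasticity. *Journal of Econometrics* 236. arXiv:2003.07320.

Boot, T., and J. W. Ligtenberg (2025). Identification- and many instrument-robust inference via invariant moment conditions. arXiv:2303.07822.

Cai, Z.-J., and X. Fang (2026). Third-moment p-Wasserstein bounds for self-normalized central limit theorems. arXiv:2612.12753.

Cattaneo, M. D., M. Jansson, and W. K. Newey (2018). Inference in linear regression models with many covariates and heteroscedasticity. *Journal of the American Statistical Association* 113.

Chao, J. C., J. A. Hausman, W. K. Newey, N. R. Swanson, and T. Woutersen (2014). Testing overidentifying restrictions with many instruments and heteroskedasticity. *Journal of Econometrics* 178.

Donald, S. G., G. W. Imbens, and W. K. Newey (2003). Empirical likelihood estimation and consistent tests with conditional moment restrictions. *Journal of Econometrics* 117.

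Efron, B., and C. Stein (1981). The jackknife estimate of variance. *Annals of Statistics* 9.

Gohberg, I. C., and M. G. Krein (1970). *Theory and Applications of Volterra Operators in Hilbert Space*. American Mathematical Society.

Gupta, A. (2018). Nonparametric specification testing via the trinity of tests. *Journal of Econometrics* 203.

Hall, P., and C. C. Heyde (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hartley, H. O., J. N. K. Rao, and G. Kiefer (1969). Variance estimation with one unit per stratum. *Journal of the American Statistical Association* 64.

Hong, Y., and H. White (1995). Consistent specification testing via nonparametric series regression. *Econometrica* 63.

Korolev, I. (2019). A consistent heteroskedasticity robust LM type specification test for semiparametric models. arXiv:1810.07620.

Li, Y., G. Pan, and W. Zhou (2026). When is Hotelling's T² asymptotically F-distributed? arXiv:2610.12903.

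Newey, W. K., and R. J. Smith (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* 72.

Pan, G. M., and W. Zhou (2011). Central limit theorem for Hotelling's T² statistic under large dimension. *Annals of Applied Probability* 21.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

White, H. (1980). A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. *Econometrica* 48.
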